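\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wl}{w_{\min}}
\newcommand{\wu}{w_{\max}}

\title{One Loss Weight for All Convex Denoising Models:\\ Inverse Standard Deviation, Not Inverse Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data fidelity weight learned with one regularizer is often reused with another. We determine which weight can be reused with every convex regularizer. Let the noise levels $\sigma_i$ be drawn independently across pixels, bands or nested blocks, and weight the squared residuals by $1/\sigma_i$. Then, for every convex regularizer, every image and every dimension, the expected squared error is at most $\E\sigma_i^2$ times the white-noise sensitivity of the unweighted model. This constant is exact. The error is also equivalent, up to explicit constants, to the actual white-noise error, and the same holds for firmly nonexpansive plug-and-play denoisers. Among weights that are functions of the noise level, only multiples of $1/\sigma_i$ have either property. The likelihood weight $1/\sigma_i^2$ can lose a factor polynomial in the number of pixels, even for optimally tuned total variation. For every such weight we also compute the exact worst-case constant of the truncated error. Finally, two $\ell_1$ source models suffice to learn the optimal weight, with a generalization bound that contains no source--target divergence.
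\end{abstract}

\section{Introduction}

A variational denoiser estimates a clean image $\X\in\RR^M$ from a noisy image $\Y$. When some pixels are noisier than others, the usual remedy is to solve
\begin{equation}\label{model}
\hat\X=\arg\min_{\Z}\ \frac12\sum_{i=1}^M w_i(\Y_i-\Z_i)^2+\lambda R(\Z)
\end{equation}
with a positive weight $w$, a regularizer $R$ and a trade-off parameter $\lambda>0$.

The data-driven loss weighting (DLW) scheme of Rui, Cao, Zhao, Meng and Ng \cite{DLW} predicts $w=h(\Y)^2$ with a network $h$. The network is trained by bilevel optimization on a few simple \emph{source} models and is then inserted into unrelated \emph{target} models. The reported gains suggest that some weights are good for all regularizers at once. The theory in \cite{DLW} does not decide this. Its bounds contain a distance between the source and target regularizers, which no amount of training reduces. That distance is symmetric, although transfer is not, and for several sources the denoisers are replaced by linearizations. Three questions remain. Does a weight exist that transfers to every convex regularizer? Which weight is it? Which source models teach it?

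Earlier work bears on these questions in four ways. a) The likelihood prescribes $w_i=1/\sigma_i^2$, where $\sigma_i$ is the noise level at pixel $i$; see, e.g., \cite{Xu}. For linear models this is optimal by Aitken's theorem \cite{Aitken}. Bryan et al.\ \cite{Bryan} characterize the weights that improve on ordinary least squares for every linear design. b) For white noise, Oymak and Hassibi \cite{OH} show that the largest normalized error of an unweighted convex model is
\begin{equation}\label{D}
D(R,\X)=\E\dist^2\big(g,\partial R(\X)\big),\qquad g\sim\mathcal N(0,I).
\end{equation}
With unequal levels, the error of least squares can depend on the largest variance. Baraud and Maillard \cite{BM} obtain the average variance in shape-restricted regression by using a different estimator. c) The formula $w_i=1/\sigma_i$ is not new. It is implicit in level-dependent soft thresholding \cite{JS} and in the concomitant Lasso \cite{Owen,Massias}, where it gives joint convexity and level-free tuning. Relatedly, Leterme et al.\ \cite{Leterme} treat non-white noise with a plug-and-play denoiser trained on white noise only. d) Fidelity parameters have been learned by bilevel optimization for a fixed regularizer \cite{DS}, and hyperparameter predictors have been transferred between denoisers experimentally \cite{Liao}. To our knowledge, no earlier result identifies an optimal weight for the class of all convex regularizers.

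In this work we answer the three questions for noise with random levels. The central inequality is
\begin{equation}\label{main}
w=1/\sigma,\ \lambda=1\quad\Longrightarrow\quad \E\|\hat\X-\X\|^2\le \E[\sigma_i^2]\;D(R,\X)\quad\text{for every convex }R.
\end{equation}
With this weight, uneven noise obeys the sharp error bound for white noise of the same power. The standard convexity argument controls only the weighted error, which says little about the noisiest pixels. Our main step removes the weight from the error at no loss, by varying one noise level at a time.

Our contributions are the following.
\begin{enumerate}
\item We prove \eqref{main} and a two-sided comparison with the actual white-noise error (Theorem~\ref{thm:transfer}). No smoothness, incoherence or linearization is used.
\item We prove that $1/\sigma$ is the only level-dependent weight with these properties, and compute the price of other weights (Theorems~\ref{thm:exact} and~\ref{thm:rigid}).
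\item We show that two explicit source models teach this weight, and that the excess loss on them controls the error on all convex targets simultaneously (Theorem~\ref{thm:learn}).
\item We show that all other powers of $\sigma$ between the uniform and the likelihood weight fail for total variation (Proposition~\ref{prop:tv}), and that transfer is asymmetric.
\end{enumerate}

Sec.~\ref{sec:method} states the results, Sec.~\ref{sec:examples} works out examples, and Sec.~\ref{sec:conc} discusses their scope. All proofs are in the appendix.

\section{Proposed Method}\label{sec:method}

\subsection{Notations}
Products, quotients and powers of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. Regularizers are proper, closed and convex, and may take the value $+\infty$. The vector $g$ is always standard Gaussian. The error is $u=\hat\X-\X$. Our $w$ is the square of the weight $\mathcal W$ in \cite{DLW}.

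\subsection{The noise model and the target models}
\begin{assump}\label{as:noise}
We observe $\Y=\X+\sigma\zeta$, where $\zeta$ is a square-integrable random vector independent of $\sigma$. There are partitions $\mathcal P_1,\dots,\mathcal P_J$ of the pixels, each refining the next. Every block carries a positive random factor. The factors are independent, and identically distributed within each partition. The level $\sigma_i$ is the product of the factors of the $J$ blocks containing $i$. We write $m_k=\E\sigma_i^k$ and assume $m_2<\infty$.
\end{assump}

With $\zeta=g$ this covers i.i.d.\ Gaussian scale mixtures, including rare large impulses. It also covers a random level for each spectral band, and bands containing noisy columns containing noisy pixels. With random signs $\zeta$ and $\sigma=|\Y-\X|$, it covers all i.i.d.\ symmetric noise with finite variance and no atom at zero.

We allow a target model to be any maximal monotone operator $A$ on $\RR^M$. The restored image solves
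\begin{equation}\label{incl}
w(\Y-\hat\X)\in A(\hat\X).
\end{equation}
By Minty's theorem, applied after rescaling the coordinates, the solution exists and is unique \cite{BC}. The choice $A=\lambda\partial R$ gives \eqref{model}. Every firmly nonexpansive denoiser has the form $(I+sA)^{-1}$ \cite{BC,Pesquet}, and then \eqref{incl} is the fixed-point equation of plug-and-play denoising. We extend \eqref{D} by $D(A,\X)=\E\dist^2(\zeta,A(\X))$.

\subsection{Theoretical analysis}

\subsubsection{Target Error Estimation}
We begin with the lemma that converts the weighted error into the ordinary one.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{as:noise}, let $w=1/\sigma$. For every maximal monotone $A$, every $\X$ and every fixed $\zeta$,
\[
\frac1{m_{-1}}\,\E_\sigma\sum_i\frac{u_i^2}{\sigma_i}\ \le\ \E_\sigma\|u\|^2\ \le\ \frac{m_2}{m_1}\,\E_\sigma\sum_i\frac{u_i^2}{\sigma_i}.
\]
\end{lemma}

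The trivial upper constant is the largest possible level, which may be infinite. The lemma says that no convex model can steer its error onto the noisiest pixels more strongly than the identity map does.

For $s>0$, let $\hat\X_s=(I+sA)^{-1}(\X+s\zeta)$. This is the output of the unweighted model when all levels equal $s$.

\begin{theorem}[Transfer to all target models]\label{thm:transfer}
Under Assumption~\ref{as:noise}, let $w=1/\sigma$. Let $A$ be any maximal monotone operator and $\X$ any image.
\begin{enumerate}
\item[(a)] If $A(\X)\ne\emptyset$, then $\E\|\hat\X-\X\|^2\le m_2\,D(A,\X)$.
\item[(b)] Suppose $m_{-1}<\infty$. For $s>0$ define $\gamma\ge1$ by $\gamma+\gamma^{-1}=m_1/s+s\,m_{-1}$. Then
\[
\frac1{\gamma s\,m_{-1}}\,\E\|\hat\X_s-\X\|^2\ \le\ \E\|\hat\X-\X\|^2\ \le\ \frac{\gamma\, m_2}{s\,m_1}\,\E\|\hat\X_s-\X\|^2 .
\]
\end{enumerate}
\end{theorem}

Part (a) is an equality for $A=0$ and $\zeta=g$. Both constants in (b) equal one when $\sigma\equiv s$. Part (b) is informative even for smooth regularizers, for which $D\ge M$ when $\zeta=g$. It turns every white-noise guarantee for a convex model into a guarantee for uneven noise. It also shows that the weight preserves the ranking of models, up to constants that involve only three moments of the levels.

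\begin{remark}
If the levels are identically distributed but arbitrarily dependent, inequality \eqref{energy1} below still holds. It gives $\E\|u\|_1\le m_1\sqrt{MD}$ and $\E\|u\|^2\le m_1\sigma_{\max}D$, where $\sigma_{\max}$ is the largest possible level.
\end{remark}

\subsubsection{Optimality of the Weight}
We now compare $1/\sigma$ with its competitors.

\begin{assump}\label{as:rule}
We have $\zeta=g$, and the $\sigma_i$ are i.i.d.\ in a compact subset of $(0,\infty)$. The weight is $w_i=\varphi(\sigma_i)$ for a measurable \emph{rule} $\varphi$ with values in $[\wl,\wu]\subset(0,\infty)$.
\end{assump}

For $0<t\le\infty$, define the transfer constant
\[
\Gamma_t(\varphi)=\sup_{M,R,\X}\ \inf_{\lambda>0}\ \frac{\E\sum_i\min\{u_i^2,t^2\}}{D(R,\X)},
\]
where the supremum is over all cases with $0<D(R,\X)<\infty$. The parameter $\lambda$ is tuned separately for each target, so a rule and its multiples are equivalent.

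The constant $\Gamma=\Gamma_\infty$ describes the full squared error. The constant $\Gamma_0=\lim_{t\downarrow0}\Gamma_t$ describes the error that is spread over the image. Only $O(D/t^2)$ pixels have errors above $t$ on average, so for $D\ll M$ the constant $\Gamma_0$ governs all but a small fraction of the pixels. Put
\[
b=\operatorname{ess\,sup}w_i\sigma_i,\qquad \mu=\E w_i,\qquad \nu=1/\E[w_i^{-1}],
\]
and note that $\nu\le\mu$. We need one scalar fact.

\begin{lemma}\label{lem:scalar}
Let $\phi$ be proper, closed and convex on $\RR$, and let $y$ be a centered Gaussian variable. Then $s\mapsto s^{-2}\,\E\prox_{s\phi}(y)^2$ is nonincreasing on $(0,\infty)$.
\end{lemma}

\begin{theorem}[Exact transfer constants]\label{thm:exact}
Suppose that Assumption~\ref{as:rule} holds.
\begin{enumerate}
\item[(a)] For every rule,
\[
b^2\,\E w_i^{-2}\ \le\ \Gamma(\varphi)\ \le\ \frac{b^2}{\nu\,\wl}.
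\]
The lower bound is an equality if $\varphi$ is constant or if $\sigma\varphi(\sigma)$ is nonincreasing.
\item[(b)] For every rule,
\[
\Gamma_0(\varphi)=\max_{0\le\theta\le1}\frac{b^2\,\theta}{((1-\theta)\nu+\theta\mu)^2}
=\begin{cases}b^2/\mu^2,&\mu\le2\nu,\\[2pt] b^2/\big(4\nu(\mu-\nu)\big),&\mu>2\nu.\end{cases}
\]
\item[(c)] Each of $\Gamma$ and $\Gamma_0$ is minimized exactly by the rules for which $w_i\sigma_i$ is almost surely constant. The minimum of $\Gamma$ is $m_2$.
\end{enumerate}
\end{theorem}

The lower bound in (a) comes from the descent cone of the $\ell_1$ norm at a sparse image. Thus, for every rule that decays at least as fast as $1/\sigma$, sparse denoising is the hardest of all convex targets. Part (b) shows that weighting can beat white noise of equal power. If $m_1m_{-1}\le2$, the weight $1/\sigma$ reduces the effective level to the harmonic mean $1/m_{-1}$, for all convex models at once.

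For the comparison in Theorem~\ref{thm:transfer}(b), the other rules have no finite constant at all.

\begin{theorem}[Uniqueness at finite noise]\label{thm:rigid}
Suppose that Assumption~\ref{as:rule} holds and that $w_i\sigma_i$ is not almost surely constant. For all $s,C>0$ there are $M$, $R$ and $\X$ such that the solution of \eqref{model} satisfies
\[
\inf_{\lambda>0}\E\|\hat\X-\X\|^2>C\,\E\|\prox_{sR}(\X+sg)-\X\|^2 .
\]
\end{theorem}

\subsubsection{Generalization Error Estimation}
We turn to weights computed from $\Y$ by an arbitrary measurable function $h$. Let $\X$ be random and independent of the noise. Let the entries of $\zeta$ be i.i.d.\ standard Gaussians or i.i.d.\ random signs. Write $S=h(\Y)^{-2}$, so that $w=1/S$.

We use the bilevel scheme of \cite{DLW} with one change. The weight is predicted from $\Y$, but in the lower-level problem it is applied to the test pattern $\sigma\zeta'$. Here $\zeta'$ is a fresh copy of $\zeta$, and the clean image is zero. The levels are available during training: they are known for synthetic noise, and equal $|\Y-\X|$ when $\zeta$ consists of signs. The two source regularizers are
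\[
R_1(\Z)=\lambda_0\|\Z\|_1,\qquad R_2(\Z)=\lambda_0\sum_i\Z_i .
\]
They are the $\ell_1$ norm as seen from a dark image and from a bright image. Both lower-level problems have closed-form solutions. The number $\lambda_0>0$ is the minimizer of
\[
\psi(t)=\tfrac12\big(1+t^2+\E(|\zeta_1|-t)_+^2\big),\qquad t\ge0.
\]
It equals $1/2$ for signs and about $0.436$ for Gaussians. Let $\mathbf R_{tr}(h)$ be the expected squared error per pixel, averaged over the two sources. The excess source loss is
\[
\Delta(h)=\mathbf R_{tr}(h)-m_2\,\psi(\lambda_0).
\]

\begin{theorem}[Generalization error]\label{thm:learn}
Suppose that Assumption~\ref{as:noise} holds, that $s_0\le S_i\le s_1$ with $s_0>0$, and that $\sigma_i\le s_1$. Suppose also that $J=1$ or that $\sigma_i\ge s_0$ always. Put $\bar m_2=\E\max\{\sigma_i,s_0\}^2$.
\begin{enumerate}
\item[(a)] We have $\frac12\lambda_0^2\,\E\|S-\sigma\|^2\le M\Delta(h)\le\lambda_0^2\,\E\|S-\sigma\|^2$.
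\item[(b)] Let $R$ be any regularizer with domain in $[-B,B]^M$ and $\partial R(\X)\neq\emptyset$ almost surely. With $w=h(\Y)^2$, $\lambda=1$ and $\eta=\sqrt{2\Delta(h)}/\lambda_0$,
\[
\sqrt{\frac{\E\|\hat\X-\X\|^2}{M}}\ \le\ \sqrt{\frac{\bar m_2\,\E D(\partial R,\X)}{M}}
+2\eta\sqrt{\frac{s_1}{s_0}}\left(\frac B{s_0}+\sqrt{\log\Big(1+\frac{2s_1^2}{\eta^2}\Big)}\right).
\]
\end{enumerate}
\end{theorem}

Bounded weights and images are also assumed in \cite{DLW}. Adding a box constraint to $R$ can only decrease $D$. The last term depends on neither the target nor the dimension, and it tends to zero with the source loss $\Delta(h)$. By (a), the attainable value of $\Delta$ is set by how accurately the network class can estimate the levels from $\Y$.

\section{Examples}\label{sec:examples}
The numbers below are evaluations of the preceding formulas, not simulations.

\subsection{Comparison of three weights}
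The experiments in \cite{DLW} draw the Gaussian level of each band uniformly from $[10,70]$. For this law, Theorem~\ref{thm:transfer}(b) applies with $s=\sqrt{m_1/m_{-1}}\approx35.1$. For every convex regularizer and every image, the error with weight $1/\sigma$ lies between $0.52$ and $2.28$ times the error under white noise of level $s$. Table~\ref{tab} gives the worst-case constants when the same law is used pixelwise. On both criteria, the likelihood weight is worse than no weighting.

\begin{table}[h]
\centering
\caption{Exact transfer constants. The last two columns are for $\sigma_i$ uniform on $[10,70]$.}\label{tab}
\begin{tabular}{lccc}
\toprule
weight & $\Gamma$ in general & $\Gamma$ & $\Gamma_0$ (rounded)\\
\midrule
$1$ & $\sigma_{\max}^2$ & 4900 & 4900\\
$1/\sigma$ & $m_2$ & \textbf{1900} & \textbf{951}\\
$1/\sigma^2$ & $m_4/\sigma_{\min}^2$ & 56020 & 5265\\
\bottomrule
\end{tabular}
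\end{table}

\subsection{Total variation}
The gap is not limited to specially built regularizers. Let $R(\Z)=\|\nabla\Z\|_1$ be anisotropic total variation on the periodic $n\times n$ grid, with $n\ge3$ and $M=n^2$. Put $\theta=M^{-1/4}$. Let $\X$ equal $2/\theta$ at one pixel and zero elsewhere. Let $\zeta=g$, and let the levels be i.i.d., equal to $\theta$, $1$ and $1/\theta$ with probabilities $1/3$, $2/3-\theta^2$ and $\theta^2$.

\begin{proposition}\label{prop:tv}
Let $w=\sigma^{-\alpha}$ with $0\le\alpha\le2$. There are absolute constants $c,C>0$ such that
\[
\inf_\lambda\E\|u\|^2\le C\log^2M\quad(\alpha=1),\qquad
\inf_\lambda\E\|u\|^2\ge c\,M^{|\alpha-1|/2}\quad(\alpha\ne1).
\]
\end{proposition}

Thus both the uniform weight and the likelihood weight lose a factor of at least order $\sqrt M/\log^2M$.

\subsection{Model generalization analysis}
Let the level be $1$ or $\kappa>1$ with equal probability. Consider the flat model, which constrains the image to be constant and returns the weighted mean. Its best weight is $1/\sigma^2$ \cite{Aitken}. The best weight for the two $\ell_1$ sources is $1/\sigma$. So no weight is optimal for every model.

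The two directions of transfer are very different. As $M\to\infty$, the error of the flat model tends to $\E[w_i^2\sigma_i^2]/(\E w_i)^2$. The weight learned from $\ell_1$ therefore loses the factor $m_{-2}/m_{-1}^2\le2$ on it. The weight learned from the flat model has $\Gamma/m_2=(1+\kappa^4)/(1+\kappa^2)\ge\kappa^2/2$, and sparse targets approach this value. A symmetric divergence between models cannot express this difference.

\section{Conclusions}\label{sec:conc}
A weight that transfers to all convex denoising models exists, and it is the inverse standard deviation. It is the unique optimal function of the noise level, and two elementary source models teach it.

The results have limits. Optimality is in the worst case over regularizers, and a weight designed for one target can do better on that target. The uniqueness theorems concern functions of the noise level, while trained networks may also encode image structure. Assumption~\ref{as:noise} excludes signal-dependent corruption such as dead lines and salt-and-pepper noise. Theorem~\ref{thm:learn} concerns a modified training scheme and does not address the optimization of the network. Nonconvex targets are not covered.

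\appendix
\section{Proof of Lemmas and Theorems}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The argument combines Chebyshev's association inequality with a blockwise form of the classical monotonicity of proximal steps in the step size (cf.\ \cite[Chapter 10]{Beck}). By \eqref{incl},
\begin{equation}\label{opt}
\zeta-u/\sigma\in A(\X+u).
\end{equation}
For $0\le j\le J$, let $N_j$ be the sum over $i$ of $u_i^2$ divided by the product of the factors of $i$ from $\mathcal P_1,\dots,\mathcal P_j$. Thus $N_0=\|u\|^2$ and $N_J=\sum_iu_i^2/\sigma_i$.

Fix $j\ge1$ and a block $Q\in\mathcal P_j$. Freeze all factors except the factor $\tau$ of $Q$. On $Q$ we have $\sigma_i=c\,\tau\eta_i$, where $\eta_i$ is the product of the finer factors. The product $c$ of the coarser factors is constant on $Q$, because the partitions are nested. Put $|v|^2=\sum_{i\in Q}v_i^2/\eta_i$. The block contributes $|u|^2$ to $N_{j-1}$ and $|u|^2/\tau$ to $N_j$.

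Let $u,u'$ correspond to two values $\tau<\tau'$. Monotonicity and \eqref{opt} give
\[
\sum_i(u_i-u_i')(u_i/\sigma_i-u_i'/\sigma_i')\le0 .
\]
Outside $Q$ the levels agree, so those terms are nonnegative and can be dropped. By the Cauchy--Schwarz inequality on $Q$,
\[
\big(|u|-|u'|\big)\big(|u|/\tau-|u'|/\tau'\big)\le0 .
\]
If $|u|>|u'|$, both factors are positive. If $|u|/\tau<|u'|/\tau'$, both are negative. Each case is impossible, so
\begin{equation}\label{mono}
|u|\text{ is nondecreasing in }\tau,\qquad q:=|u|^2/\tau^2\text{ is nonincreasing in }\tau .
\end{equation}

Now let $\tau,\tau'$ be independent copies. The inequality $\tau\tau'(\tau-\tau')(q-q')\le0$ reads
\[
\tau^2q\,\tau'+\tau'^2q'\,\tau\le\tau q\,\tau'^2+\tau'q'\,\tau^2 .
\]
All terms are nonnegative. Taking expectations gives
\begin{equation}\label{cheb}
\E[\tau^2q]\le\frac{\E\tau^2}{\E\tau}\,\E[\tau q].
\end{equation}
In the same way, $(|u|^2-|u'|^2)(1/\tau-1/\tau')\le0$ gives $\E[|u|^2/\tau]\le\E[1/\tau]\,\E|u|^2$. Average over the frozen factors and sum over $Q\in\mathcal P_j$ to get
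\[
\frac{\E_\sigma N_j}{\E[1/\tau]}\le\E_\sigma N_{j-1}\le\frac{\E\tau^2}{\E\tau}\,\E_\sigma N_j .
\]
Chain these inequalities over $j$. By independence, the moments of the factors multiply to the moments of $\sigma_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
(a) The set $A(\X)$ is closed and convex. Let $r$ be $\zeta$ minus its projection onto this set. Comparing $\zeta-r\in A(\X)$ with \eqref{opt} gives
\[
\sum_i u_i^2/\sigma_i\le\langle u,r\rangle\le\Big(\sum_iu_i^2/\sigma_i\Big)^{1/2}\Big(\sum_i\sigma_ir_i^2\Big)^{1/2}.
\]
Since $r$ is independent of $\sigma$,
\begin{equation}\label{energy1}
\E\sum_iu_i^2/\sigma_i\le m_1D(A,\X).
\end{equation}
Lemma~\ref{lem:key} completes the proof.

(b) Fix $\zeta$ and put $v=\hat\X_s-\X$, so that $\zeta-v/s\in A(\X+v)$. Comparison with \eqref{opt} gives
\[
\sum_i\frac{u_i^2}{\sigma_i}+\frac{\|v\|^2}{s}\le\sum_iu_iv_i\Big(\frac1s+\frac1{\sigma_i}\Big)
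\le\Big(\sum_i\frac{u_i^2}{\sigma_i}\Big)^{1/2}\Big(\sum_i\frac{v_i^2}{s}\Big(\frac{\sigma_i}s+2+\frac s{\sigma_i}\Big)\Big)^{1/2}.
\]
In particular $N=\E_\sigma\sum_iu_i^2/\sigma_i$ is finite. Put $N'=\|v\|^2/s$. Averaging over $\sigma$ and applying Cauchy--Schwarz yields
\[
(N+N')^2\le NN'(\gamma+2+\gamma^{-1}),\quad\text{that is,}\quad(N-\gamma N')(N-N'/\gamma)\le0 .
\]
Hence $N'/\gamma\le N\le\gamma N'$. Apply Lemma~\ref{lem:key} and average over $\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
A centered Gaussian law is a mixture of uniform laws on symmetric intervals. After rescaling $\phi$, it suffices to treat the interval $[-1,1]$.

Put $p(s,y)=\prox_{s\phi}(y)$. This function is nondecreasing and $1$-Lipschitz in $y$. It is constant along each line $s\mapsto(s,v+sz)$ with $z\in\partial\phi(v)$. Hence it is locally Lipschitz in $(s,y)$, and almost everywhere
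\[
s\,\partial_sp=-p'(y-p),\qquad p':=\partial_yp\in[0,1].
\]
Write $p_\pm=p(s,\pm1)$. Integrating by parts, for almost every $s$,
\[
-s^3\frac{d}{ds}\Big(s^{-2}\int_{-1}^1p^2\,dy\Big)=2\int_{-1}^1\big(p^2+p'p(y-p)\big)dy
=\int_{-1}^1p^2dy+p_+^2+p_-^2-\tfrac23(p_+^3-p_-^3).
\]
Let $d=p_+-p_-\in[0,2]$ and $a=\min_{[-1,1]}|p|$. Splitting $p^2=p'p^2+(1-p')p^2$ gives $\int p^2\ge\frac13(p_+^3-p_-^3)+(2-d)a^2$. It remains to show that
\[
(2-d)a^2+p_+^2+p_-^2-\tfrac13(p_+^3-p_-^3)\ge0 .
\]
If $p_-\le0\le p_+$, this follows from $|p_\pm|\le2$. Otherwise we may assume by symmetry that $p_-=a$ and $p_+=a+d$. The expression then equals $2(2-d)a^2+(2-d)da+d^2(1-d/3)$, which is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{1) A basic inequality.} Fix $R$ and $\X$, and write $D=D(R,\X)$. Put $\xi=w\sigma g$ and $\rho(v)=R(\X+v)-R(\X)$. Let $r(z)$ be $z$ minus its projection onto $\partial R(\X)$. Then
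\begin{equation}\label{sub}
\langle z,v\rangle\le\langle r(z),v\rangle+\rho(v)\qquad\text{for all }z,v .
\end{equation}
The optimality condition $\xi-wu\in\lambda\partial R(\X+u)$ gives $\sum_iw_iu_i^2+\lambda\rho(u)\le\langle\xi,u\rangle$. Since $\rho$ has a linear minorant, $\|u\|^2$ and $\rho(u)$ are integrable.

For $\beta\ge b$, take an independent standard Gaussian vector $g'$ and put
\[
\tilde g=\big(\xi+\sqrt{\beta^2-w^2\sigma^2}\,g'\big)/\beta .
\]
Given $\sigma$, the vector $\tilde g$ is standard Gaussian, so it is independent of $\sigma$. Also $\E\langle\xi,u\rangle=\beta\,\E\langle\tilde g,u\rangle$. With $r=r(\tilde g)$, inequality \eqref{sub} gives
\begin{equation}\label{basic}
\E\sum_iw_iu_i^2+(\lambda-\beta)\,\E\rho(u)\le\beta\,\E\langle r,u\rangle .
\end{equation}
For $\lambda\ge b$, take $\beta=\lambda$. Cauchy--Schwarz and $\E\sum_ir_i^2/w_i=D/\nu$ yield
\begin{equation}\label{energy2}
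\E\sum_iw_iu_i^2\le\lambda^2D/\nu,\qquad \E\|u\|^2\le\lambda^2D/(\nu\wl).
\end{equation}

\emph{2) Upper bounds in (a).} Take $\lambda=b$. Then \eqref{energy2} gives the general upper bound. For a constant rule this equals $b^2\E w_i^{-2}$.

Now let $\sigma\varphi(\sigma)$ be nonincreasing. Fix a pixel $i$ and the data at all other pixels. Minimizing over the other coordinates first, we find $u_i=\prox_{s\phi}(\sigma_ig_i)$. Here $s=1/w_i$, and $\phi$ is a proper closed convex function that does not depend on $(\sigma_i,g_i)$. Put $q(s,\sigma)=s^{-2}\E\prox_{s\phi}(\sigma g_i)^2$.

Multiplying $s$ and $\sigma$ by the same $c\ge1$ leaves $\sigma g_i/s$ unchanged. The one-dimensional case of \eqref{mono} therefore gives $q(cs,c\sigma)\le q(s,\sigma)$. For two levels $\sigma<\sigma'$, the hypothesis gives $s'\ge s\sigma'/\sigma>s$. By Lemma~\ref{lem:scalar},
\[
q(s',\sigma')\le q(s\sigma'/\sigma,\sigma')\le q(s,\sigma).
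\]
So $ss'(s-s')(q-q')\le0$. As in \eqref{cheb}, we obtain $\E u_i^2\le\nu\,\E[w_i^{-2}]\,\E[w_iu_i^2]$. Sum over $i$ and use \eqref{energy2} to get $\Gamma\le b^2\E w_i^{-2}$.

\emph{3) A uniform law of large numbers.} Let $0<T\le1$, $F(x)=\min\{x^2,T^2\}$ and $\epsilon=\sqrt{2\pi}\,\wu T$. Put $\Omega(v)=\epsilon(\rho(v)+\|v\|^2)$. We claim that, for every fixed set $I$ of pixels,
\begin{equation}\label{ulln}
\E\sup_v\Big\{\sum_{i\in I}(\mu-w_i)F(v_i)-\Omega(v)\Big\}\le\epsilon D/4 .
\end{equation}
Let $w'$ be an independent copy of $w$, and let $e_i$ be independent random signs. By symmetrization, the left side is at most $\E\sup_v\{\sum_if_i(v_i)e_i-\Omega(v)\}$, where $f_i=\mathbf 1_{i\in I}|w_i'-w_i|F$. Each $f_i$ is Lipschitz with constant $\ell=2\wu T$.

We replace $f_i(v_i)$ by $\ell v_i$ one coordinate at a time. This is the contraction principle with an offset \cite{MZ}, and it holds because, for any function $G$,
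\begin{align*}
\E_{e_i}\sup_v\{G(v)+e_if_i(v_i)\}&=\tfrac12\sup_{v,v'}\{G(v)+G(v')+f_i(v_i)-f_i(v_i')\}\\
&\le\tfrac12\sup_{v,v'}\{G(v)+G(v')+\ell|v_i-v_i'|\}=\E_{e_i}\sup_v\{G(v)+e_i\ell v_i\}.
\end{align*}
Jensen's inequality then replaces $e$ by $\sqrt{\pi/2}\,g$. The resulting bound is $\epsilon\,\E\sup_v\{\langle g,v\rangle-\rho(v)-\|v\|^2\}$. By \eqref{sub} this is at most $\epsilon D/4$, which proves \eqref{ulln}.

\emph{4) Upper bound in (b).} Take $\beta=b$ and $\lambda=b+\epsilon$ in \eqref{basic}:
\[
\epsilon\,\E\rho(u)\le\E\sum_i(br_iu_i-w_iu_i^2).
\]
Let $I=\{i:b|r_i|\le2\wl T\}$. This set is independent of $w$. Let $\tilde u_i$ be $u_i$ clipped to $[-T,T]$. Define $V\ge0$ and $y\in[0,1]$ by
\[
V^2D=\E\sum_{i\in I}\tilde u_i^2,\qquad y^2D=\E\sum_{i\in I}r_i^2 .
\]
For $i\notin I$, the summand is at most $b^2r_i^2/(4w_i)$. For $i\in I$, the concave parabola $x\mapsto br_ix-w_ix^2$ has its vertex in $[-T,T]$, so replacing $u_i$ by $\tilde u_i$ does not decrease the summand. Thus
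\[
\epsilon\,\E\rho(u)\le\frac{b^2}{4\nu}(1-y^2)D+byVD-\E\sum_{i\in I}w_i\tilde u_i^2 .
\]
Apply \eqref{ulln} conditionally on $\tilde g$, and choose $v=u$. This gives
\[
-\E\sum_{i\in I}w_i\tilde u_i^2\le-\mu V^2D+\epsilon\,\E\rho(u)+\epsilon\,\E\|u\|^2+\epsilon D/4 .
\]
The terms in $\rho$ cancel. By \eqref{energy2}, $V$ is bounded and
\begin{equation}\label{quad}
\mu V^2\le byV+\frac{b^2}{4\nu}(1-y^2)+O(T),
\end{equation}
with constants that do not depend on $M$, $R$ or $\X$. By Markov's inequality, the expected number of pixels outside $I$ is at most $b^2D/(2\wl T)^2$. With $t=T^2$ we therefore have
\[
\E\sum_i\min\{u_i^2,t^2\}\le(V^2+O(T^2))D .
\]
Let $T\to0$. By compactness, $\Gamma_0$ is at most the largest $V^2$ that satisfies \eqref{quad} without its error term for some $y\in[0,1]$.

If $2\nu V\ge b$, the right side of \eqref{quad} is largest at $y=1$, and so $V\le b/\mu$. If $2\nu V<b$, it is largest at $y=2\nu V/b$, and so $(\mu-\nu)V^2\le b^2/(4\nu)$. In this second case we also have $V<b/(2\nu)\le b/\mu$ when $\mu\le2\nu$. In all cases $V^2$ is at most the value stated in (b). The two expressions in (b) agree, since the maximum over $\theta$ is attained at $\theta=1$ if $\mu\le2\nu$ and at $\theta=\nu/(\mu-\nu)$ otherwise.

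\emph{5) Lower bounds.} Fix $k\ge1$ and $\alpha\ge0$. Let $\X=0$, and let $R$ be the indicator function of the closed convex cone
\[
K=\Big\{(z,z',z'')\in\RR^k\times\RR^n\times\RR^n:\ \|z'\|_1\le a,\ z''=\frac{\alpha a}{\sqrt n}\mathbf 1,\ \text{where }a=\frac1{\sqrt k}\sum_jz_j\Big\}.
\]
The parameter $\lambda$ has no effect. Put $L=\sqrt{2\log n}$ and let $n\to\infty$. In this step, primes mark the second and third blocks of a vector.

We have $D=\E\max_{v\in K}(2\langle g,v\rangle-\|v\|^2)$. At a fixed $a\ge0$, the expression being maximized is at most
\[
\sum_{j\le k}g_j^2+2a\big(\|g'\|_\infty+\chi\big)-(1+\alpha^2)a^2,
\]
where $\chi$ is Gaussian with variance $1+\alpha^2$. Since $\E\|g'\|_\infty^2\le(1+o(1))L^2$,
\begin{equation}\label{Dcone}
D\le(1+o(1))L^2/(1+\alpha^2).
\end{equation}

Next minimize the weighted objective at a fixed $a=Lx$, conditionally on the first $k$ pixels. Up to additive constants, the three blocks contribute as follows.
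\begin{itemize}
\item The first gives $\frac12\nu_k(a-O(1))^2$, where $\nu_k=k/\sum_{j\le k}w_j^{-1}$.
\item The third gives $\frac12\alpha^2a^2(\mu+o_P(1))+O_P(a)$.
\item The second gives $-\Psi$, where $\Psi=\max_{\|z'\|_1\le a}\{\langle\xi',z'\rangle-\frac12\sum_jw_j'z_j'^2\}$.
\end{itemize}
We have $\Psi\le ab\|g'\|_\infty=(1+o_P(1))abL$. For $0<b_1<b$, the number $N$ of indices with $|\xi_j'|\ge b_1L$ tends to infinity in probability. Indeed, $w_j\sigma_j>(b_1+b)/2$ with positive probability, and $n\,\mathbb P(|g_1|\ge cL)\to\infty$ for $c<1$. Spreading the mass $a$ evenly over these indices, with matching signs, gives $\Psi\ge ab_1L-\wu a^2/(2N)$. Hence $\Psi/L^2\to bx$ in probability.

The reduced objective, divided by $L^2$, is convex in $x$. It converges pointwise in probability to $\frac12(\nu_k+\alpha^2\mu)x^2-bx$. By convexity its minimizer converges as well:
\[
\hat a/L\to b/(\nu_k+\alpha^2\mu)\quad\text{in probability.}
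\]
For $k=1$ and $\alpha=0$ we have $\|u\|^2\ge\hat a^2$. Fatou's lemma and \eqref{Dcone} give $\Gamma\ge b^2\E w_i^{-2}$.

For general $k$ and $\alpha$, the entries of the third block tend to zero. For each fixed $t>0$, their truncated error therefore equals $\alpha^2\hat a^2$ with probability tending to one. Thus
\[
\Gamma_t\ge b^2\alpha^2(1+\alpha^2)\,\E(\nu_k+\alpha^2\mu)^{-2}.
\]
As $k\to\infty$ we have $\nu_k\to\nu$ boundedly. With $\theta=\alpha^2/(1+\alpha^2)$, the bound becomes $b^2\theta/((1-\theta)\nu+\theta\mu)^2$. Taking the supremum over $\alpha$ completes (a) and (b).

\emph{6) Part (c).} Normalize $b=1$, so that $w_i\le1/\sigma_i$. Unless $w_i=1/\sigma_i$ almost surely, we have $\E w_i^{-2}>m_2$, $\mu<m_{-1}$ and $\nu<1/m_1$. By (a) and (b), both constants are then strictly larger than for the rule $1/\sigma$, which has $\Gamma=m_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
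For $p\in\{1,2\}$ put $c_p=(\E|g_1|^p)^{1/p}$ and $\beta_p=(\E(w_1\sigma_1)^p)^{1/p}$. By hypothesis, $\beta_1<\beta_2$. Let $\mathcal B_1=[-1/n,1/n]^n$, and let $\mathcal B_2$ be the centered Euclidean ball of radius $n^{-1/2}$ in $\RR^n$. The support function of $\mathcal B_p$ is $|v|_p=(n^{-1}\sum_j|v_j|^p)^{1/p}$. Both sets lie in $\mathcal B_2$.

For $H>0$, define a convex function on $\RR\times\RR^n$ by
\[
R^{(p)}(z_0,z)=\begin{cases}Hc_pz_0,&0\le z_0\le2H,\ z\in Hz_0\mathcal B_p,\\+\infty,&\text{otherwise,}\end{cases}
\]
and take the clean image $(H,0)$. Let $n\to\infty$ with $H$ fixed. The error in $z$ is at most $2H^2n^{-1/2}$.

Put $\xi=w\sigma g$. Minimizing over $z$ at a fixed $z_0$ contributes $-Hz_0|\xi|_p+O(1/n)$, up to an additive constant. Also $|\xi|_p\to\beta_pc_p$ in probability. Up to a constant, the objective in $z_0\in[0,2H]$ is therefore
\[
\tfrac12w_0(z_0-H-\sigma_0g_0)^2+Hc_p(\lambda-\beta_p)z_0+o_P(1),
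\]
uniformly in $z_0$ and $\lambda$. By strong convexity, the error $u_0$ converges in mean square, uniformly in $\lambda$, to
\[
\sigma_0g_0+Hc_p(\beta_p-\lambda)/w_0\quad\text{clipped to }[-H,H].
\]

Let $R$ be the sum of $R^{(1)}$ and $R^{(2)}$ acting on disjoint sets of pixels. The white-noise model is the special case $\sigma\equiv s$, $w\equiv1/s$, $\lambda=1$, in which $\beta_1=\beta_2=1$. Its expected squared error is at most $2s^2+o(1)$.

For the given rule and any $\lambda$, some $p$ has $|\beta_p-\lambda|\ge(\beta_2-\beta_1)/2$. With probability $1/2$, the sign of $g_0$ in that component agrees with the sign of $\beta_p-\lambda$. So the expected squared error is at least
\[
\tfrac12H^2\min\{1,c_1(\beta_2-\beta_1)/(2\wu)\}^2-o(1),
\]
uniformly in $\lambda$. Choose $H$ large, and then $n$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
(a) At pixel $i$, the squared errors of the two sources are $(\sigma_i|\zeta_i'|-\lambda_0S_i)_+^2$ and $(\sigma_i\zeta_i'-\lambda_0S_i)^2$. Since $\zeta'$ is independent of $(S,\sigma)$,
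\[
\mathbf R_{tr}(h)=\frac1M\sum_i\E\big[\sigma_i^2\,\psi(\lambda_0S_i/\sigma_i)\big].
\]
We have $\psi'(\lambda_0)=0$, and $\psi''(t)=1+\mathbb P(|\zeta_1|>t)\in[1,2]$ almost everywhere. Hence $\frac12(t-\lambda_0)^2\le\psi(t)-\psi(\lambda_0)\le(t-\lambda_0)^2$, which gives (a).

(b) The levels $\bar\sigma=\max\{\sigma,s_0\}$ satisfy Assumption~\ref{as:noise}. Let $\bar u$ be the error for the data $\X+\bar\sigma\zeta$ and the weight $1/\bar\sigma$. Theorem~\ref{thm:transfer}(a), applied conditionally on $\X$, gives $\E\|\bar u\|^2\le\bar m_2\,\E D(\partial R,\X)$. The optimality conditions are
\[
(\sigma\zeta-u)/S\in\partial R(\X+u),\qquad\zeta-\bar u/\bar\sigma\in\partial R(\X+\bar u).
\]
Put $d=u-\bar u$ and $f=(\sigma-S)\zeta+(S/\bar\sigma-1)\bar u$. Monotonicity gives $\sum_id_i^2/S_i\le\sum_id_if_i/S_i$, and hence $\|d\|\le\sqrt{s_1/s_0}\,\|f\|$. Since $|\bar u_i|\le2B$ and $|S_i-\bar\sigma_i|\le|S_i-\sigma_i|$,
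\[
|f_i|\le|S_i-\sigma_i|\,\big(|\zeta_i|+2B/s_0\big).
\]
Choose the pixel $i$ uniformly at random. Put $G=(S_i-\sigma_i)^2\le s_1^2$ and $\eta_0^2=\E G$. By (a), $\eta_0\le\eta$. If $\eta_0=0$, then $d=0$. Otherwise, apply Jensen's inequality under the probability density $G/\eta_0^2$ and use $\E e^{\zeta_i^2/4}\le2$:
\[
\E[G\zeta_i^2]\le4\eta_0^2\log\big(\E[Ge^{\zeta_i^2/4}]/\eta_0^2\big)\le4\eta_0^2\log(1+2s_1^2/\eta_0^2).
\]
The right side increases with $\eta_0$. The triangle inequality in $L^2$ now gives (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
\emph{1) Upper bound.} Since $m_2\le2$, by Theorem~\ref{thm:transfer}(a) it suffices to show that $D(\lambda R,\X)\le C\log^2M$ for some $\lambda$. We use the variance estimate behind \cite{HR}. Put $f=\nabla(\nabla^\top\nabla)^\dagger g$, so that $g=\bar g\mathbf 1+\nabla^\top f$, where $\bar g$ is the mean of $g$. By symmetry, each of the $2M$ entries of $f$ is Gaussian with variance
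\[
\frac1{2M}\sum_{k\in(\mathbb Z/n\mathbb Z)^2\setminus\{0\}}\frac1{4\sin^2(\pi k_1/n)+4\sin^2(\pi k_2/n)}\le C\log M .
\]
Take $\lambda=C'\log M$ with $C'$ large enough that $\E(|f_e|-\lambda)_+^2\le1/M$ for each edge $e$. Define $\tilde f_e=\lambda\operatorname{sign}(\nabla\X)_e$ on the four edges at the bright pixel. On all other edges, let $\tilde f_e$ be $f_e$ clipped to $[-\lambda,\lambda]$. Then $\nabla^\top\tilde f\in\lambda\partial R(\X)$. Since $\|\nabla\|^2\le8$,
\[
D(\lambda R,\X)\le M\,\E\bar g^2+8\,\E\|f-\tilde f\|^2\le C\log^2M .
\]

\emph{2) Lower bound.} Let $\alpha\neq1$. Then $b=\max\sigma^{1-\alpha}=M^{|\alpha-1|/4}\le1/\theta$. The optimality condition is $u_i=\sigma_ig_i-\sigma_i^\alpha y_i$ with $y\in\lambda\partial R(\hat\X)$, and so $|y_i|\le4\lambda$.

Suppose that $4\lambda\le b$. At each pixel with $\sigma_i^{1-\alpha}=b$, we have $|u_i|\ge\sigma_i(|g_i|-1)_+$. The level of these pixels is $\theta$ or $1/\theta$. In both cases, its square times its probability is at least $\theta^2/3$. Hence $\E\|u\|^2\ge cM\theta^2=c\sqrt M\ge cb^2$.

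Suppose that $4\lambda>b$, and label the bright pixel $0$. With probability at least $1/6$, we have $\sigma_0=1$ and $g_0\le0$. On this event, either $\|u\|_\infty\ge1/\theta\ge b$, or pixel $0$ is a strict maximum of $\hat\X$. In the latter case $y_0=4\lambda$, so $|u_0|>b$. Hence $\E\|u\|^2\ge b^2/6$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Aitken} A.~C. Aitken, \emph{On least squares and linear combination of observations}, Proc. Roy. Soc. Edinburgh, 55 (1936), pp.~42--48.
\bibitem{BM} Y. Baraud and G. Maillard, \emph{Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression}, arXiv:2506.00852.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{Beck} A. Beck, \emph{First-Order Methods in Optimization}, SIAM, 2017.
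\bibitem{Bryan} J. Bryan, H. Zhou, and D. Li, \emph{A compromise criterion for weighted least squares estimates}, arXiv:2404.00753.
\bibitem{DS} J.~C. De los Reyes and C.-B. Sch\"onlieb, \emph{Image denoising: learning the noise model via nonsmooth PDE-constrained optimization}, Inverse Probl. Imaging, 7 (2013), pp.~1183--1214.
\bibitem{HR} J.-C. H\"utter and P. Rigollet, \emph{Optimal rates for total variation denoising}, in Proc. COLT, 2016.
\bibitem{JS} I.~M. Johnstone and B.~W. Silverman, \emph{Wavelet threshold estimators for data with correlated noise}, J. Roy. Statist. Soc. Ser. B, 59 (1997), pp.~319--351.
\bibitem{Leterme} H. Leterme, A. Tersenov, J. Fadili, and J.-L. Starck, \emph{A plug-and-play approach with fast uncertainty quantification for weak lensing mass mapping}, arXiv:2603.22006.
\bibitem{Liao} J. Liao, L. Shen, and Y. Xu, \emph{Oracle supervision transfers for hyperparameter prediction in model-based image denoising}, arXiv:2605.20479.
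\bibitem{Massias} M. Massias, O. Fercoq, A. Gramfort, and J. Salmon, \emph{Generalized concomitant multi-task Lasso for sparse multimodal regression}, arXiv:1705.09778.
\bibitem{MZ} R. Meir and T. Zhang, \emph{Generalization error bounds for Bayesian mixture algorithms}, J. Mach. Learn. Res., 4 (2003), pp.~839--860.
\bibitem{Owen} A.~B. Owen, \emph{A robust hybrid of lasso and ridge regression}, Contemp. Math., 443 (2007), pp.~59--72.
\bibitem{OH} S. Oymak and B. Hassibi, \emph{Sharp MSE bounds for proximal denoising}, Found. Comput. Math., 16 (2016), pp.~965--1029.
\bibitem{Pesquet} J.-C. Pesquet, A. Repetti, M. Terris, and Y. Wiaux, \emph{Learning maximally monotone operators for image recovery}, SIAM J. Imaging Sci., 14 (2021), pp.~1206--1237.
\bibitem{DLW} X. Rui, X. Cao, X. Zhao, D. Meng, and M.~K. Ng, \emph{A data-driven loss weighting scheme across heterogeneous tasks for image denoising}, arXiv:2301.06081.
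\bibitem{Xu} J. Xu, L. Zhang, D. Zhang, and X. Feng, \emph{Multi-channel weighted nuclear norm minimization for real color image denoising}, in Proc. ICCV, 2017.
\end{thebibliography}

\end{document}
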